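\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\EQT}{\mathcal{EQT}}
\newcommand{\TK}{\mathcal{TK}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The limits of defect correction for block quasi-Toeplitz matrix equations, with an application to polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The defect-correction doubling algorithm of Bini and Meini computes the minimal solution $G$ of the quadratic matrix equation of a random walk in the quarter plane, starting from a Toeplitz plus rank-one matrix. We determine how far this approach extends, in the infinity norm, to nearest-neighbour walks modulated by a finite Markov chain. Under irreducibility, stability and nondegeneracy assumptions, the signs of the drifts distinguish two cases: either a rank-one start gives quadratic convergence, or $G$ is at positive distance from all block Toeplitz plus compact matrices. This obstruction is present in every stable Markovian polling system with two queues and exhaustive service. Outside a null set of parameters, no countable supply of further starting matrices removes it. For these systems we also show that a start which is exact in three of its four blocks, and has a rational generating function in the fourth, converges at best linearly, and that approximating $n$ rows of $G$ requires a correction of rank of order $\sqrt n$.
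\end{abstract}

\section{Introduction}
Let $B_{-1},B_0,B_1$ be nonnegative matrices, of finite or infinite size, whose sum is stochastic. The minimal nonnegative solution $G$ of
\begin{equation}\label{eq:mateq}
X=B_{-1}+B_0X+B_1X^2
\end{equation}
is the first passage matrix of a Quasi-Birth-and-Death process \cite{lr}. For a random walk in the quarter plane the coefficients are quasi-Toeplitz (QT), that is, Toeplitz up to a decaying correction. Such matrices form a Banach algebra under the infinity norm, and algorithms designed for finite matrices can be run in it \cite{bmm18}, \cite{bmm20}.

The solution need not belong to this algebra, and then cyclic reduction and the Structure-preserving Doubling Algorithm (SDA) cannot converge in norm. Bini, Massei, Meini and Robol \cite{bmmr} introduced for this reason the extended algebra $\EQT$, which contains the rank-one matrices $\one v^T$. Bini and Meini \cite{bm} modified SDA by defect correction, so that it accepts an initial approximation $\widetilde G$. A rank-one term in $\widetilde G$ supplies the structure that the coefficients lack, and quadratic convergence is observed on problems where the customary SDA fails.

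In this paper we ask how far this remedy goes. We consider the next class of models, the walks modulated by a finite set of modes, also known as two-dimensional Quasi-Birth-and-Death processes \cite{ozawa}. Their coefficients are block matrices with QT blocks, and each closed class of modes has a drift vector. Under the irreducibility, stability and nondegeneracy assumptions A1--A4 of Section~\ref{sec:mod}, we prove a dichotomy. If the sign patterns $(+,-)$ and $(-,+)$ do not both occur among the drifts, a rank-one $\widetilde G$ gives quadratic convergence. If both occur, then $G$ is at positive distance from all block Toeplitz plus compact matrices, and no $\widetilde G$ of this form gives convergence. The reason is that row $j$ of $G$ has mass near column $cj$, for a slope $c\neq0,1$ that depends on the data. We show that a separable algebra can accommodate only countably many slopes, so that the obstruction cannot be removed by another extension in the manner of $\EQT$.

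The obstruction occurs in a classical model: two Markovian queues that share a server, which empties each of them in turn. For every stable system of this kind, no block Toeplitz plus compact matrix is closer to $G$ than the zero matrix. We then allow initial approximations tailored to the given system, which are exact except for one off-diagonal block. If that block has a rational generating function, convergence is at best linear. In a natural family of such starts, matching exactly $r\ge2$ moments gives an error of exact order $2^{-k(r-1)/2}$ after $k$ steps, and matching fewer gives no convergence. Finally, we show that $n$ rows of this block need a correction of rank of order $\sqrt n$, and that a perturbation of size $\delta$ of the coefficients still leaves rank of order at least $\delta^{-1/2}$.

To our knowledge, the earlier examples where $G$ is not QT \cite{bmmr}, \cite{bm} are all repaired by a rank-one term. Our formula for $G$ in the polling model expresses the known branching property of such systems \cite{takacs}, \cite{resing}. It involves a composition operator, and the separation of different slopes is analogous to the separation of composition operators with different angular derivatives \cite{maccluer}. All our results concern the infinity norm, which is the norm of $\EQT$; entrywise convergence is not at issue.

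Section~\ref{sec:prel} recalls the algebras and the algorithm. Section~\ref{sec:mod} contains the dichotomy and the result on separable algebras. Section~\ref{sec:poll} treats polling systems, and Section~\ref{sec:con} gives the conclusions.

\section{Preliminaries on defect correction}\label{sec:prel}
Let $\mathbb N=\{0,1,\ldots\}$ and $d\ge1$. Denote by $\mathcal L$ the Banach algebra of matrices indexed by $\mathbb N\times\{1,\ldots,d\}$ with finite infinity norm $\|\cdot\|$. We view them as $d\times d$ block matrices with semi-infinite blocks. We write $e_x$ for the coordinate vectors and $\one$ for the vector of ones. For a series $a(z)=\sum a_lz^l$ with $\|a\|_W=\sum|a_l|<\infty$, the Toeplitz matrix $T(a)$ has entry $a_{y-j}$ in position $(j,y)$.

The algebra $\EQT$ consists of the matrices $T(a)+E+\one v^T$, where $v\in\ell^1$ and $E$ is a norm limit of matrices with finite support. It is closed and separable \cite[Section 2]{bmmr}. Let $\EQT_d\subset\mathcal L$ be the set of matrices with blocks in $\EQT$. Let $\TK_d$ be the larger set of matrices with blocks $T(a)+E$, where $E$ is any matrix that is compact on $\ell^\infty$. The rows of such an $E$ form a relatively compact subset of $\ell^1$, whence
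\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\sup_j\sum_{y>R}|E_{j,y}|=0.
\end{equation}
The set $\TK_d$ is an algebra that contains the inverses of its invertible elements. Indeed, the matrix symbol of an invertible element is nonsingular on the unit circle, and the block Toeplitz matrix of the inverse symbol is an inverse modulo compact operators \cite{gf}.

Given $\widetilde G$, set $U_0=I-B_0-B_1\widetilde G$. The algorithm of \cite{bm} starts from
\[
E_0=U_0^{-1}B_{-1},\quad P_0=E_0-\widetilde G,\quad F_0=Q_0=U_0^{-1}B_1,
\]
and computes\footnote{The formulas for $Q_0$ and $Q_{k+1}$ are misprinted in the arXiv version of \cite{bm}. We use those that correspond to the pencil constructed there.}
\begin{equation}\label{eq:sda}
\begin{array}{ll}
E_{k+1}=E_k(I-Q_kP_k)^{-1}E_k,& P_{k+1}=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
F_{k+1}=F_k(I-P_kQ_k)^{-1}F_k,& Q_{k+1}=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k.
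\end{array}
\end{equation}
The approximation to $G$ at step $k$ is $G_k=\widetilde G+P_k$. We analyse it through the fixed point iteration
\begin{equation}\label{eq:fpi}
X_0=\widetilde G,\qquad X_{N+1}=U_N^{-1}B_{-1},\quad U_N=I-B_0-B_1X_N.
\end{equation}
That $k$ doubling steps amount to $2^k$ fixed point steps is a well-known principle, see \cite{poloni}. We need it in the following form.

\begin{lemma}\label{lem:double}
Let a unital subalgebra $\mathcal B\subset\mathcal L$ contain $B_{-1},B_0,B_1$ and $\widetilde G$. If every $U_N$ is invertible in $\mathcal B$, then \eqref{eq:sda} has no breakdown in $\mathcal B$, and $G_k=X_{2^k}$.
\end{lemma}
\begin{proof}
Consider in $\mathcal B$ the system
\[
Y_i=B_{-1}Y_{i-1}+B_0Y_i+B_1Y_{i+1}\quad(1\le i\le N),\qquad Y_{N+1}=X_sY_N+R,
\]
where $Y_0$, $R$ and $s\ge0$ are given. Elimination from the last equation has pivots $U_s,\ldots,U_{s+N-1}$. Hence the solution exists and is unique, and $Y_1=X_{s+N}Y_0$ if $R=0$. Put $H_i=Y_{i+1}-\widetilde GY_i$. The case $s=0$ shows that $Y_0$ and $H_N$ can be prescribed freely, and that
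\begin{equation}\label{eq:two}
Y_N=EY_0+QH_N,\qquad H_0=PY_0+FH_N,
\end{equation}
where $E,F,P,Q\in\mathcal B$ depend on $N$ and $P=X_N-\widetilde G$. For $N=1$ these matrices are $E_0,F_0,P_0,Q_0$.

For $s=N$ and $Y_0=0$ the terminal condition reads $(I-PQ)H_N=R$. This equation has a unique solution for every $R$, so $I-PQ$ is invertible in $\mathcal B$, and therefore so is $I-QP$. Now write \eqref{eq:two} for the two halves of a system of length $2N$. Eliminating $Y_N$ and $H_N$ shows that its four matrices are given by \eqref{eq:sda}.
\end{proof}

\section{Markov-modulated walks}\label{sec:mod}
The state of the walk consists of a \emph{level} $L_t\in\mathbb Z$, a \emph{height} $J_t\in\mathbb N$ and a \emph{mode} in $\{1,\ldots,d\}$. Height and mode form the \emph{phase}, and the $d$ phases of height 0 form the \emph{boundary}. The entries of $B_i$ are the probabilities of the phase transitions in which the level changes by $i$. The height changes by at most one. Off the boundary, a change $(i,l)$ of level and height is governed by a $d\times d$ matrix $a_{i,l}$ that does not depend on the height. If $t_\ell$ is the hitting time of level $\ell$, then row $x$ of $G^n$ is the law of the phase at time $t_{-n}$, on the event $t_{-n}<\infty$, for the walk started at level 0 in phase $x$ \cite{lr}.

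By a \emph{class} we mean a closed communicating class of the stochastic matrix $\sum_{i,l}a_{i,l}$. If $\varpi$ is its stationary vector, its \emph{drift} is $(u,v)=\sum_{i,l}(i,l)\,\varpi^Ta_{i,l}\one$. A class is \emph{rising} if $u>0>v$, and \emph{escaping} if $u<0<v$. We use the following assumptions.
\begin{description}
\item[A1] No drift has a zero component, and no two drifts have opposite directions.
\item[A2] The matrix $B_{-1}+B_0+B_1$ is irreducible.
\item[A3] From every phase, $L_t\to-\infty$ almost surely.
\item[A4] $B_{-1}\one>0$, and $(B_{-1})_{o,o}>0$ for some boundary phase $o$.
\end{description}
Assumption A3 is the counterpart of positive recurrence for finitely many phases, and it implies that $G$ is stochastic. Assumption A2 allows several classes, since they may communicate through the boundary. The three test problems of \cite{bm} have $d=1$, and their only class is rising.

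\begin{theorem}\label{th:main}
Assume A1--A4.
\begin{enumerate}
\item If there is no rising class, or no escaping class, then \eqref{eq:sda} with $\widetilde G=\one e_o^T$ has no breakdown in $\EQT_d$, and $\|G_k-G\|\le C\theta^{2^k}$ for some $C>0$ and $0<\theta<1$. In particular, $G\in\EQT_d$.
\item If there are both a rising and an escaping class, there is $\gamma>0$ such that $\|G-X\|\ge\gamma$ for all $X\in\TK_d$. In particular, for every $\widetilde G\in\TK_d$, all the iterates that exist satisfy $\|G_k-G\|\ge\gamma$.
\end{enumerate}
\end{theorem}

In the proofs, the \emph{free walk} is the walk that uses the matrices $a_{i,l}$ at every height in $\mathbb Z$. The original walk can be identified with it until the first visit to the boundary, whose time we denote by $\tau$. By the ergodic theorem, the displacement $\Delta_t$ of the free walk satisfies $\Delta_t/t\to\omega$ almost surely, where $\omega$ is the drift of the class that it eventually enters.

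\subsection{The lower bound}\label{sec:low}
This subsection does not require A1--A4, except where stated. We say that the walk \emph{bounces with slope} $c$ if the following conditions hold: there are a rising class with drift $(u,v)$ and an escaping class with drift $(u',v')$ such that
\[
c=\frac{u}{|v|}\cdot\frac{v'}{|u'|},
\]
and, from each boundary phase, there is a positive probability that the walk eventually stays off the boundary forever, with its mode in that escaping class.

For $X\in\mathcal L$ and $c>0$, we measure the mass of $X$ along the ray $y=cj$ by
\[
m_c(X)=\inf_{\epsilon>0}\ \liminf_{j\to\infty}\ \max_\alpha\sum_\beta\sum_{|y-cj|\le\epsilon j}|X_{(j,\alpha),(y,\beta)}|.
\]

\begin{lemma}\label{lem:ray}
If the walk bounces with slope $c$, then $m_c(G)>0$.
\end{lemma}
\begin{proof}
In the rising class the level of the free walk tends to $+\infty$. Hence this class contains a mode $\alpha$ from which, with probability $\gamma_1>0$, the level never falls below its initial value; otherwise the level would be unbounded from below. Start the walk at level 0 in phase $(j,\alpha)$, using the same free displacements for all $j$. As $j\to\infty$ we have $\tau/j\to1/|v|$ and $L_\tau/j\to u/|v|$ almost surely. Thus, for every $\delta>0$,
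\begin{equation}\label{eq:up}
\liminf_{j\to\infty}\PP\left(\tau<t_{-1},\ \left|\frac{L_\tau+1}{j}-\frac u{|v|}\right|\le\delta\right)\ge\gamma_1.
\end{equation}

Next start at level 0 in a boundary phase. With probability at least $\gamma_2>0$, uniformly over the $d$ such phases, the walk coincides from some time on with a free walk in the escaping class. On this event $(L_t,J_t)/t\to(u',v')$ almost surely, and Fatou's lemma gives
\begin{equation}\label{eq:down}
\liminf_{\ell\to\infty}\PP\left(t_{-\ell}<\infty,\ \left|\frac{J_{t_{-\ell}}}{\ell}-\frac{v'}{|u'|}\right|\le\delta\right)\ge\gamma_2.
\end{equation}
Combine \eqref{eq:up} and \eqref{eq:down} by the Markov property at time $\tau$, with $\ell=L_\tau+1$. Given $\epsilon>0$, for small $\delta$ the two events imply that the height at the first passage to level $-1$ is within $\epsilon j$ of $cj$. Therefore $m_c(G)\ge\gamma_1\gamma_2$.
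\end{proof}

\begin{theorem}\label{th:sep}
If the walk bounces with slope $c\ne1$, then $\|G-X\|\ge m_c(G)>0$ for all $X\in\TK_d$. Moreover, for every separable set $\mathcal S\subset\mathcal L$ there is a countable set $\Sigma$ such that, for every walk that bounces with a slope $c\notin\Sigma$, the same inequality holds for all $X\in\mathcal S$.
\end{theorem}
\begin{proof}
We have $|m_c(X)-m_c(Y)|\le\|X-Y\|$, so it suffices to show that $m_c(X)=0$. For $X\in\TK_d$ and $c\neq1$ this follows from \eqref{eq:tight} and the summability of the symbols, since for small $\epsilon$ the window $|y-cj|\le\epsilon j$ moves away from both $y=0$ and $y=j$.

For distinct slopes $c_1,\ldots,c_p$ and small $\epsilon$ the windows are disjoint, whence $\sum_im_{c_i}(X)\le d\|X\|$. Thus, for each $X$, only countably many $c$ have $m_c(X)>0$. Let $\Sigma$ be the union of these sets over a countable dense subset of $\mathcal S$. By continuity, $m_c$ vanishes on $\mathcal S$ for $c\notin\Sigma$.
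\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, part 2]
In the escaping class the height of the free walk tends to $+\infty$. As in Lemma~\ref{lem:ray}, this class contains a mode $\beta$ such that the walk started in phase $(1,\beta)$ has a positive probability of never visiting the boundary. By A2 this phase can be reached from every boundary phase. Hence the walk bounces, and $c\ne1$ by A1. Apply Theorem~\ref{th:sep}, and recall that $\TK_d$ is closed under the operations in \eqref{eq:sda}.
\end{proof}

The second statement of Theorem~\ref{th:sep} limits any attempt to enlarge the algebra. Add countably many matrices to $\EQT_d$, and allow linear combinations, products, inverses and norm limits. We call the result a \emph{countable extension} of $\EQT_d$. It is separable. Indeed, the added matrices and a countable dense subset of $\EQT_d$ generate a countable set under rational linear combinations, products and inverses. The closure of this set is stable under all the operations, because they are continuous and the invertible matrices form an open set.

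\subsection{The convergent case}\label{sec:conv}
Throughout this subsection we assume A1--A4. The convergence condition $\rho(G)\rho(V)<1$ of \cite[Section 5.1]{bm}, where $V$ is the upward first passage matrix, is not available, since a rising class forces $\|V^n\|=\|G^n\|=1$ for all $n$. We use a coupling instead. The symbols $C>0$ and $\theta\in(0,1)$ denote constants that depend only on the walk and may change from line to line.

Let $\widetilde G=\one e_o^T$. The vector $B_{-1}\one$ takes finitely many values, so A4 gives $\|B_0+B_1X\|<1$ for every stochastic $X$. By induction, each $U_N$ is invertible in $\EQT_d$ and
\[
X_{N+1}=\sum_{l\ge0}(B_0+B_1X_N)^lB_{-1}
\]
is stochastic. The same formula shows that $X_N$ is the first passage matrix from level 0 to level $-1$ of the \emph{reset walk}, which is moved to level $N-1$ and phase $o$ whenever it reaches level $N$. By Lemma~\ref{lem:double}, we have to prove that
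\begin{equation}\label{eq:goal}
\|X_N-G\|\le C\theta^N.
\end{equation}

We say that a random variable $R$ has an \emph{exponential tail} if $\PP(R>m)\le C\theta^m$ for $m\ge0$, and we use two standard facts. First, fix $\epsilon>0$ such that all the drift components have modulus at least $2\epsilon$. Let $\zeta$ be the last time at which a component of $\Delta_t-t\omega$ exceeds $\epsilon t$ in modulus, or 0 if there is none. Then $\zeta$ has an exponential tail. In fact, the time to enter a class has one, and within a class $\Delta_t-t\omega$ differs by a bounded amount from a martingale with bounded increments, to which Azuma's inequality applies. For $t>\zeta$, each component of $\Delta_t$ has the sign of its drift and modulus at least $\epsilon t$.

Second, suppose that $\nu$ has an exponential tail and that $R_1,R_2,\ldots\ge0$ satisfy $\EE[e^{aR_n}\mid R_1,\ldots,R_{n-1}]\le b$ for some $a>0$. Then $R_1+\cdots+R_\nu$ has an exponential tail, as one sees by taking $\delta$ small in
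\begin{equation}\label{eq:sum}
\PP(R_1+\cdots+R_\nu>m)\le\PP(\nu>\delta m)+b^{\delta m}e^{-am}.
\end{equation}

No class has $u>0$ and $v>0$. Otherwise, with positive probability, the walk could avoid the boundary while $L_t\to+\infty$, against A3.

Suppose for the moment that there is no escaping class, so that $v<0$ in all classes. The time between consecutive visits to the boundary is at most $2+\zeta$, for a fresh copy of $\zeta$. By A2, the number of such visits before the next visit to $o$ has an exponential tail. Hence, by \eqref{eq:sum}, so has the time to reach $o$ from the boundary, and so has the length $\eta$ of an excursion from $o$ to $o$. The levels at the successive visits to $o$ form a random walk with independent increments, distributed as a variable $\xi$ with $|\xi|\le\eta$. We have $\EE\xi<0$ by A3 and $\PP(\xi=-1)>0$ by A4. This random walk is transient, so there is a constant $\Gamma$ such that
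\begin{equation}\label{eq:green}
\EE[\text{number of visits to level $y$ in phase $o$}]\le\Gamma
\end{equation}
for every $y$ and every initial state.

\begin{lemma}\label{lem:ren}
If there is no escaping class, there is a probability vector $\pi$ such that $\|e_o^TG^n-\pi^T\|_1\le C\theta^n$.
\end{lemma}
\begin{proof}
Let $\chi\ge1$ be the size of the first strict descending ladder step of the random walk above. The ladder epoch has finite mean, so $\PP(\chi\ge m)\le C\,\PP(\xi\le-m)$. Thus $\chi$ has an exponential tail, and $\PP(\chi=1)>0$. Under these conditions Kendall's renewal theorem \cite[Theorem 15.1.1]{mt} gives $|b_m-1/\EE\chi|\le C\theta^m$, where $b_m$ is the probability that the renewal process with steps $\chi$ visits $m$.

Start in phase $o$ at level $n\ge2\ell$, where $\ell\ge1$. Let $\sigma$ be the first time that the walk is in phase $o$ at a level at most $\ell$. For $y\ge0$,
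\[
\PP(L_\sigma=\ell-y)=\sum_{i=1}^{n-\ell}b_{n-\ell-i}\,\PP(\chi=i+y).
\]
This law is within $C\theta^\ell$, in the $\ell^1$ norm, of the law $\PP(\chi>y)/\EE\chi$. By \eqref{eq:green}, the probability that level 0 is reached before $\sigma$ is at most $\Gamma\sum_{y>\ell}\PP(\eta\ge y)\le C\theta^\ell$. The Markov property at $\sigma$ now gives
\[
\Big\|e_o^TG^n-\sum_{y=0}^\ell\frac{\PP(\chi>y)}{\EE\chi}\,e_o^TG^{\ell-y}\Big\|_1\le C\theta^\ell\qquad(n\ge2\ell).
\]
The sum does not depend on $n$, so $e_o^TG^n$ is a Cauchy sequence with the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, part 1]
Suppose first that there is an escaping class. Then there is no rising class, so $u<0$ in all classes. Split the path at its visits to the boundary. In each piece the level gains at most $1+\zeta$, for a fresh copy of $\zeta$. As in the proof of part 2, from each boundary phase there is a positive probability of making only finitely many returns. Since the boundary is finite, the number of pieces has an exponential tail. By \eqref{eq:sum}, $\sup_t(L_t-L_0)$ has an exponential tail, uniformly in the initial phase. The walk and the reset walk agree until time $t_N$, and \eqref{eq:goal} follows.

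Suppose now that there is no escaping class. Let $Y$ be the phase at time $t_N$. We claim that
\begin{equation}\label{eq:key}
\EE\big[\|e_Y^TG^{N+1}-\pi^T\|_1;\ t_N<\infty\big]\le C\theta^N
\end{equation}
if the walk starts at level 0 in any phase, or at level $N-1$ in phase $o$. Let $\mathcal E$ be the event that $t_N<\infty$ and that, from time $t_N$, the level falls below $\epsilon N/2$ no later than the first visit to $o$. By Lemma~\ref{lem:ren} and the Markov property at that visit, it suffices to prove that $\PP(\mathcal E)\le C\theta^N$. Let $\sigma\ge\tau$ be the time of the very first visit to $o$.

If $t_N>\sigma$ and $\mathcal E$ occurs, then some excursion from $o$ starts at a level $y<N$ and has length at least $\max(N-y,N/2)$. By \eqref{eq:green}, this has probability at most
\[
\Gamma\sum_{y<N}\PP\big(\eta\ge\max(N-y,N/2)\big)\le C\theta^N.
\]
The case $t_N\le\sigma$ concerns only the start at level 0. Outside an event of probability $C\theta^N$ we have $\sigma-\tau<\epsilon N/4$ and $\zeta<N/2$, where $\zeta$ refers to the initial free walk. Then the level reaches $3N/4$ by time $\tau$. Hence $\tau\ge3N/4$, and the class of the free walk has $u>0$. It follows that $L_t\ge3\epsilon N/4$ for $3N/4\le t\le\tau$, and so $L_t\ge\epsilon N/2$ for $3N/4\le t\le\sigma$. Since $t_N\ge N$, the event $\mathcal E$ does not occur. This proves \eqref{eq:key}.

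Let $\widetilde\pi$ be the law of the phase at time $t_{-1}$ for the reset walk started at level $N-1$ in phase $o$. The Markov property at $t_N$ yields
\begin{align*}
\widetilde\pi^T-e_o^TG^N&=\EE_{N-1,o}\big[\widetilde\pi^T-e_Y^TG^{N+1};\ t_N<t_{-1}\big],\\
e_x^T(X_N-G)&=\EE_{0,x}\big[\widetilde\pi^T-e_Y^TG^{N+1};\ t_N<t_{-1}\big],
\end{align*}
where the subscripts give the initial level and phase. Put $p=\PP_{0,o}(t_1<\infty)$. We have $p<1$, because $\sup_tL_t$ is finite by A3, and by A4 the walk can begin with any number of downward steps in phase $o$. The first identity, Lemma~\ref{lem:ren} and \eqref{eq:key} give $(1-p)\|\widetilde\pi-\pi\|_1\le C\theta^N$. The second identity and \eqref{eq:key} then give \eqref{eq:goal}.
\end{proof}

\section{An application to polling systems}\label{sec:poll}
Consider two queues with Poisson arrivals at rates $\lambda_1,\lambda_2>0$ and exponential services at rates $\mu_1,\mu_2$. A single server works at one queue until it is empty, and then moves instantly to the other. We assume that $\lambda_1/\mu_1+\lambda_2/\mu_2<1$, which is the condition for positive recurrence \cite{takacs}. We pass to discrete time by scaling the rates so that $r_i=1-\lambda_1-\lambda_2-\mu_i\ge0$ for $i=1,2$.

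The level is the length of queue 2. The height is the number of customers waiting at queue 1, not counting the one in service. The mode is the position of the server. With $Z=T(z)$, the coefficients are $B_1=\lambda_2I$ and
\[
B_{-1}=\begin{bmatrix}0&0\\0&\mu_2I\end{bmatrix},\qquad
B_0=\begin{bmatrix}r_1I+\lambda_1Z+\mu_1Z^T&\mu_1e_0e_0^T\\0&r_2I+\lambda_1Z\end{bmatrix}.
\]
Mode 1 is rising and mode 2 is escaping. The walk bounces with slope
\begin{equation}\label{eq:slope}
c=\frac{\lambda_1\lambda_2}{(\mu_1-\lambda_1)(\mu_2-\lambda_2)}\in(0,1).
\end{equation}

This walk does not satisfy A2 and A4, which Theorem~\ref{th:sep} does not need. To obtain an instance of part 2 of Theorem~\ref{th:main}, give a small extra probability to all nine steps within each mode, and to all steps from the boundary, including changes of mode. Then A1, A2 and A4 hold. So does A3, since the walk eventually leaves the boundary for good, and can do so only in mode 2.

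\subsection{The solution}
Let $g(z)$ be the generating function of the number of arrivals at queue 1 during a busy period of queue 2, and define $h(z)$ in the same way with the queues exchanged. Put $\phi=h\circ g$ and $s=\lambda_1+\lambda_2+\mu_1$. Conditioning on the first event of a busy period gives
\begin{equation}\label{eq:gphi}
\begin{aligned}
&\lambda_2g^2-(\lambda_1+\lambda_2+\mu_2-\lambda_1z)g+\mu_2=0,\\
&\lambda_1\phi^2-(s-\lambda_2g)\phi+\mu_1=0.
\end{aligned}
\end{equation}
Since $\lambda_i<\mu_i$, the functions $g$ and $\phi$ are analytic in a disc of radius greater than 1. Their coefficients are positive and sum to 1, and $\phi'(1)=c$.

For a probability generating function $\psi$, let $M(\psi)$ be the matrix whose row $j$ holds the coefficients of $\psi^{j+1}$. From phase $(j,1)$ the server first completes $j+1$ busy periods of queue 1. It then needs one busy period of queue 2 for each customer who has arrived there in the meantime, and one more to lower the initial level. Therefore
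\begin{equation}\label{eq:G}
G=\begin{bmatrix}0&K\\0&T(g)\end{bmatrix},\qquad K=M(\phi)T(g).
\end{equation}

\begin{proposition}\label{prop:poll}
For every stable system, the distance from $G$ to $\TK_2$ is $1=\|G\|$. For any fixed countable extension of $\EQT_2$, the distance from $G$ to it is 1 for Lebesgue almost all stable parameters. The solutions of two systems with different slopes are at distance 2.
\end{proposition}
\begin{proof}
Row $j$ of $K$ has generating function $g\phi^{j+1}$. By the law of large numbers, its mass in the window $|y-cj|\le\epsilon j$ tends to 1. This proves the last statement, and shows that $m_c(G)=1$. The other statements follow from Theorem~\ref{th:sep}, since the level sets of \eqref{eq:slope} have measure zero.
\end{proof}

\subsection{Initial approximations tailored to the system}
Proposition~\ref{prop:poll} leaves open the use of initial approximations whose structure varies with the parameters. We give the algorithm three blocks of $G$ exactly, and take
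\begin{equation}\label{eq:seed}
\widetilde G=\begin{bmatrix}0&\widetilde K\\0&T(g)\end{bmatrix},\qquad\|\widetilde K\|<\infty.
\end{equation}

Let $\mathbb F$ be the field of rational functions of $g$ with complex coefficients. It contains $z$, by \eqref{eq:gphi}. Let $\kappa_j(z)$ be the generating function of row $j$ of $\widetilde K$. We call $\widetilde K$ \emph{rational} if $\sum_j\kappa_j(z)x^j$ is a rational function of $x$, $z$ and $g(z)$. Equivalently, $\kappa_j\in\mathbb F$ for all $j$, and
\begin{equation}\label{eq:rec}
\sum_lq_l\,\kappa_{j+l}=0\qquad(j\ge0)
\end{equation}
for some nonzero polynomial $q(x)=\sum_lq_lx^l$ over $\mathbb F$. Examples are $T(g)$, the matrices of $\EQT$ whose symbol, correction and limit vector have finite support, the matrices $M(\psi)T(g)$ with $\psi$ rational, and all linear combinations of these.

\begin{theorem}\label{th:rate}
For every start of the form \eqref{eq:seed}, the scheme \eqref{eq:sda} has no breakdown in $\mathcal L$.
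\begin{enumerate}
\item If $\widetilde K$ is rational, there are $\gamma>0$ and $m\ge0$ such that $\|G_k-G\|\ge\gamma2^{-km/2}$ for all large $k$. Thus convergence is at best linear.
\item Let $\widetilde K=M(\psi)T(g)$, where $\psi\neq\phi$ is a probability generating function that is analytic in a disc of radius greater than 1 and has two consecutive positive coefficients. Let $r+1$ be the order of the zero of $\psi-\phi$ at $z=1$, so that exactly the first $r$ moments agree. If $r=0$, then $\|G_k-G\|\to2$. If $r\ge1$, there are $\gamma_1,\gamma_2>0$ such that, for all large $k$,
\[
\gamma_1\,2^{-k(r-1)/2}\le\|G_k-G\|\le\gamma_2\,2^{-k(r-1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a formula for the error. Put $D=sI-\lambda_1Z-\mu_1Z^T$. If $X_N$ has the form \eqref{eq:seed}, with off-diagonal block $K_N$, then $U_N$ is block triangular. Its diagonal blocks $D$ and $(\lambda_1+\lambda_2+\mu_2)I-\lambda_1Z-\lambda_2T(g)$ are invertible by Neumann series. By \eqref{eq:gphi}, $X_{N+1}$ has the same form, with
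\[
K_{N+1}=D^{-1}(\mu_1e_0e_0^T+\lambda_2K_N)T(g).
\]
Hence Lemma~\ref{lem:double} applies. Since $K$ is a fixed point of this recurrence,
\begin{equation}\label{eq:err}
K_N-K=W^N(\widetilde K-K)T(g)^N,\qquad W=\lambda_2D^{-1}.
\end{equation}
The matrix $W$ is substochastic. It describes the height in mode 1 between consecutive arrivals at queue 2, with killing when queue 1 empties.

For $|x|\le1$ near 1, put $p(x)=(x^{j+1})_{j\ge0}$ and $w(x)=\lambda_2/(s-\lambda_1x-\mu_1/x)$. We have $Dp(x)=\lambda_2w(x)^{-1}p(x)+\mu_1e_0$. With $b=\mu_1D^{-1}e_0\ge0$ this reads $Wp(x)=w(x)(p(x)-b)$, whence
\[
W^Np(x)=w(x)^Np(x)-\sum_{l=0}^{N-1}w(x)^{N-l}W^lb.
\]
Since $w(1)=1$ and $w'(1)<0$, we can fix $x_1\in(0,1)$ with $w(x_1)>1$. From $Wp(x_1)\ge0$ we get $b\le p(x_1)$, and then $W^lb\le w(x_1)^lp(x_1)$. Choose an integer $A$ so large that $\Lambda(x)=x^Aw(x)$ satisfies $\Lambda(x_1)\le1/2$ and $\Lambda'(1)>0$. For $|x|\le1$ so close to 1 that $|w(x)|\le w(x_1)$, we obtain
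\begin{equation}\label{eq:far}
\big|e_j^TW^Np(x)-\Lambda(x)^N\big|\le N2^{-N},\qquad j=AN-1.
\end{equation}

For the lower bounds we use this value of $j$, and evaluate row generating functions at $z_N=\exp(\mathrm i/\sqrt N)$. If $f$ is analytic near 1, real on the real axis, and $f(1)=1$, then $|f(e^{\mathrm it})|=1+O(t^2)$. Hence
\begin{equation}\label{eq:mod}
\liminf_{N\to\infty}|f(z_N)|^N>0.
\end{equation}

\emph{Part 1.} Take $q$ of minimal degree in \eqref{eq:rec}. We first show that $q(\phi)\ne0$. The second equation of \eqref{eq:gphi} is irreducible over $\mathbb F$, because its discriminant is a polynomial in $g$ with two simple zeros. Its roots are $\phi$ and $\widehat\phi=\mu_1/(\lambda_1\phi)$. If $q(\phi)=0$, then $q=(x-\phi)(x-\widehat\phi)\widetilde q$ with $\widetilde q\in\mathbb F[x]$. Write $\kappa=(\kappa_j)_{j\ge0}$. By minimality, $\widetilde q(Z)\kappa$ is a nonzero sequence in $\mathbb F$. Its terms are $a\phi^n+\widehat a\widehat\phi^{\,n}$, $n\ge0$, where $a$ and $\widehat a$ are conjugate in $\mathbb F(\phi)$, and hence are both nonzero. Choose $z\in(0,1)$ at which $\widehat a\ne0$, and at which $a$, $\widehat a$ and the coefficients of $\widetilde q$ have no pole. At this point the sequence is bounded, since $|\kappa_n(z)|\le\|\widetilde K\|$. But $\phi(z)<1<\widehat\phi(z)$, which is a contradiction.

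Clear denominators, so that the $q_l$ are polynomials in $g$, and let $m\ge0$ be the order of the zero of $q(\phi)$ at $z=1$. Put $f=\kappa-g\,p(\phi)$. By \eqref{eq:err}, row $n$ of $K_N-K$ has generating function $\varepsilon_n=g^Ne_n^TW^Nf$, and by \eqref{eq:rec} we have $q(Z)f=-g\,q(\phi)\,p(\phi)$.

A path that survives in mode 1 still survives when it is shifted upwards, so $e_j^TZ^lW^N\ge e_j^TW^NZ^l$ entrywise. The difference has $\ell^1$ norm at most $1-e_j^TW^N\one$, which is at most $N2^{-N}$ by \eqref{eq:far} with $x=1$. Moreover $w(\phi)=1/g$ by \eqref{eq:gphi}. Therefore, at $z=z_N$,
\begin{align*}
\sum_lq_l\,\varepsilon_{j+l}&=g^Ne_j^TW^Nq(Z)f+O(N2^{-N})\\
&=-g\,q(\phi)\,\phi^{AN}+O(N2^{-N}).
\end{align*}
The left-hand side is $O(\|K_N-K\|)$. By \eqref{eq:mod}, for large $N$ the right-hand side is at least a positive multiple of $N^{-m/2}$ in modulus. Take $N=2^k$.

\emph{Part 2, lower bounds.} By \eqref{eq:err} and \eqref{eq:far}, for $|z|=1$ near 1, row $j$ of $K_N-K$ has generating function
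\[
g^{N+1}\Lambda(\phi)^N\big(e^{N\Theta}-1\big)+O(N2^{-N}),\qquad \Theta=\log\frac{\Lambda(\psi)}{\Lambda(\phi)}.
\]
Since $\Lambda'(1)\ne0$, we have $\Theta(z)\sim a(z-1)^{r+1}$ for a real $a\ne0$. If $r\ge2$, then $|e^{N\Theta(z_N)}-1|\sim|a|N^{-(r-1)/2}$. If $r=1$, this quantity tends to $|e^{-a}-1|>0$. In both cases \eqref{eq:mod} gives the bound. If $r=0$, use $z=\exp(\mathrm i\pi/(aN))$ instead. Then $e^{N\Theta}\to-1$ and $|g^{N+1}\Lambda(\phi)^N|\to1$. As the error is at most 2 by \eqref{eq:err}, it tends to 2.

\emph{Part 2, upper bound.} We use a classical smoothing estimate. If a probability generating function $f$ has two consecutive positive coefficients, then for each integer $\nu\ge1$,
\begin{equation}\label{eq:smooth}
\|(1-z)^\nu f^n\|_W=O\big((n+1)^{-\nu/2}\big).
\end{equation}
To see this, write $f=\beta z^i(1+z)/2+(1-\beta)f_1$, where $\beta>0$ and $f_1$ is a probability generating function. We have
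\[
\big\|(1-z)\big((1+z)/2\big)^l\big\|_W=2^{1-l}\binom l{\lfloor l/2\rfloor}\le\frac2{\sqrt{l+1}}.
\]
If $l$ is binomial with parameters $n$ and $\beta$, then $\EE[(l+1)^{-1}]\le(\beta(n+1))^{-1}$. The Cauchy--Schwarz inequality gives \eqref{eq:smooth} for $\nu=1$. For general $\nu$, split $f^n$ into $\nu$ nearly equal powers.

Now $\psi-\phi$ is $(1-z)^{r+1}$ times a summable series, and
\[
g^{N+1}(\psi^n-\phi^n)=(\psi-\phi)\sum_{l=0}^{n-1}g^{N+1}\psi^l\phi^{n-1-l}.
\]
In each term one of the three exponents is at least $(N+n)/3$. By \eqref{eq:smooth}, the norm of this function is $O(n(N+n)^{-(r+1)/2})$, which for $r\ge1$ is $O(N^{-(r-1)/2})$ uniformly in $n$. These functions give the rows of $(\widetilde K-K)T(g)^N$, and $\|W\|\le1$, so \eqref{eq:err} completes the proof.
\end{proof}

Part 1 cannot be improved to a bound with a fixed $m$, because polynomials $\psi$ attain arbitrarily large $r$. Indeed, truncate the series of $\phi$, and add the Taylor polynomial of degree $r$ at $z=1$ of the discarded tail. If the truncation is long enough, the coefficients remain positive, and at least $r$ moments agree. Thus rational starts achieve arbitrarily small linear factors, but never superlinear convergence. Observe also that the right slope alone, which is the case $r=1$, does not give convergence, while matching the variance as well, with $r=2$, gives the factor $1/\sqrt2$ per step.

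\subsection{The rank of the correction}
The obstruction has a quantitative form, which remains when only finitely many rows are required, or when the modes are allowed to communicate off the boundary.

\begin{theorem}\label{th:rank}
Fix a stable system. Let $\varrho(n)$ be the least rank of a matrix $R$ such that, for some Toeplitz matrix $T$, the first $n$ rows of $K-T-R$ have infinity norm at most $1/4$. There are $\gamma_1,\gamma_2,\gamma_3>0$ with the following properties.
\begin{enumerate}
\item For all large $n$, $\gamma_1\sqrt n\le\varrho(n)\le\gamma_2\sqrt n$.
\item Let $\delta>0$ be small enough. Let $B_i'\ge0$ have a stochastic sum and satisfy $\sum_i\|B_i'-B_i\|\le\delta$, and let $K'$ be the $(1,2)$ block of the corresponding minimal solution. If $T$ is Toeplitz and $\|K'-T-R\|\le1/5$, then $R$ has rank at least $\gamma_3\delta^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
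Row $j$ of $K$ is a probability law with mean $cj+O(1)$ and variance $O(j+1)$. By Chebyshev's inequality there is $a>0$ such that, for $j<n$, it has mass at least $0.9$ in the window $I(j)=\{y\ge0:|y-cj|\le a\sqrt n\}$. Choose rows $j_1<\cdots<j_p$ in $[0,(1-c)n/4]$ whose windows are disjoint, with $p$ at least a positive multiple of $\sqrt n$. Put $\ell=\lfloor n/2\rfloor$. To remove the Toeplitz part we use a displacement, and define the $p\times p$ matrix
\[
\Phi(X)_{i,i'}=\sum_{y\in I(j_{i'})}\big(X_{j_i,\,y}-X_{j_i+\ell,\,y+\ell}\big).
\]
Then $\Phi(T)=0$, the rank of $\Phi(R)$ is at most twice that of $R$, and $\|\Phi(X)\|$ is at most twice the norm of the first $n$ rows of $X$. For large $n$ we have $c(j_i+\ell)+a\sqrt n<\ell$, so row $j_i+\ell$ of $K$ has mass at most $0.1$ in the columns $y\ge\ell$. Hence $\|\Phi(K)-I\|\le0.3$, and $\|\Phi(R)-I\|\le0.8$. Thus $\Phi(R)$ is nonsingular, and $R$ has rank at least $p/2$.

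Conversely, by \eqref{eq:smooth}, rows $j$ and $j+1$ of $K$ are at distance $\|g(1-\phi)\phi^{j+1}\|_W=O((j+1)^{-1/2})$. These distances sum to $O(\sqrt n)$ over $j<n$. The first $n$ rows can therefore be split into $O(\sqrt n)$ groups, each within $1/4$ of its first row. Replacing every row by the first of its group gives the upper bound, with $T=0$.

For part 2, couple the two walks so that they separate with probability at most $\delta$ at each step. By the decomposition into busy periods, the original walk started in phase $(j,1)$ has $\EE t_{-1}\le C(j+1)$. Hence the $j$th rows of $K$ and $K'$ are at distance at most $2C\delta(j+1)$. For $n=\lfloor1/(40C\delta)\rfloor$ the first $n$ rows are within $1/20$, so the rank of $R$ is at least $\varrho(n)$.
\end{proof}

\section{Conclusions}\label{sec:con}
For Markov-modulated walks satisfying A1--A4, the range of the defect-correction SDA in block Toeplitz plus compact arithmetic has been determined: if any initial approximation of this form gives convergence, then a rank-one matrix gives quadratic convergence. Failure occurs exactly when there are both a rising and an escaping class, and a countable extension of the algebra can repair it for at most countably many slopes. For two queues with exhaustive service, convergence can be recovered from starts that reproduce the slope and the variance of the rows of $G$, but rational starts of the form \eqref{eq:seed} converge at best linearly. The drifts excluded by A1, and the rates for starts that are not of the form \eqref{eq:seed}, have not been treated.

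\begin{thebibliography}{99}
\bibitem{bmm18} D.~A. Bini, S.~Massei, and B.~Meini. Semi-infinite quasi-Toeplitz matrices with applications to QBD stochastic processes. {\em Math. Comp.}, 87:2811--2830, 2018.
\bibitem{bmmr} D.~A. Bini, S.~Massei, B.~Meini, and L.~Robol. A computational framework for two-dimensional random walks with restarts. {\em SIAM J. Sci. Comput.}, 42, 2020. arXiv:1909.11372.
\bibitem{bm} D.~A. Bini and B.~Meini. A defect-correction algorithm for quadratic matrix equations, with applications to quasi-Toeplitz matrices. arXiv:2212.09491, 2022.
\bibitem{bmm20} D.~A. Bini, B.~Meini, and J.~Meng. Solving quadratic matrix equations arising in random walks in the quarter plane. {\em SIAM J. Matrix Anal. Appl.}, 41, 2020. arXiv:1907.09796.
\bibitem{gf} I.~C. Gohberg and I.~A. Fel'dman. {\em Convolution Equations and Projection Methods for Their Solution}. American Mathematical Society, 1974.
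\bibitem{lr} G.~Latouche and V.~Ramaswami. {\em Introduction to Matrix Analytic Methods in Stochastic Modeling}. SIAM, 1999.
\bibitem{maccluer} B.~D. MacCluer. Components in the space of composition operators. {\em Integral Equations Operator Theory}, 12:725--738, 1989.
\bibitem{mt} S.~P. Meyn and R.~L. Tweedie. {\em Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{ozawa} T.~Ozawa. Asymptotics for the stationary distribution in a discrete-time two-dimensional quasi-birth-and-death process. {\em Queueing Syst.}, 74:109--149, 2013.
\bibitem{poloni} F.~Poloni. Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction. arXiv:2005.08903, 2020.
\bibitem{resing} J.~A.~C. Resing. Polling systems and multitype branching processes. {\em Queueing Syst.}, 13:409--426, 1993.
\bibitem{takacs} L.~Tak\'acs. Two queues attended by a single server. {\em Oper. Res.}, 16:639--650, 1968.
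\end{thebibliography}
\end{document}
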